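\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Online Adjoint Algorithm Can Diverge for\\ Globally Stable Navier--Stokes Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online adjoint algorithm advances a PDE, its adjoint and the design variables together in time. For coercive linear PDEs with bounded sources, a suitably decaying learning rate makes it converge from all initial data. We prove that this result does not extend to the Navier--Stokes equations, even when every design has a unique, globally attracting steady flow with a uniformly coercive linearization. On a two-dimensional torus with a large mean velocity, we give an explicit family of problems with one design variable, three forced Fourier modes and a strongly convex objective. For any learning rate that decays more slowly than exponentially, a generic initial adjoint of any size, an initial flow near the uniform one and an initial design in $[-1,1]$, the objective tends to infinity once the mean velocity is large enough. Along the divergent trajectories the flow is bounded and linearly exponentially stable, while the adjoint grows exponentially. With a force adapted to the learning rate, divergence also occurs when the algorithm is started from the exact steady flow and the exact adjoint. The mechanism is a resonance in which the design variable locks onto the phase of the adjoint and sustains the instability of the adjoint. Normalizing the design update restores convergence for Robbins--Monro learning rates.
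\end{abstract}

\section{Introduction}

One-shot and pseudo-time-stepping methods optimize a steady PDE without solving it at any intermediate design. The state, the adjoint and the design are relaxed together; see \cite{Taasan,HazraSchulz,Gauger}. Sirignano and Spiliopoulos \cite{SS} analyzed a continuous-time version with a decaying learning rate, the online adjoint algorithm. For coercive linear elliptic PDEs with a bounded parametrized source, they proved that the gradient of the regularized objective tends to zero. The initial data are arbitrary and the learning rate need not be small initially. The applications that motivate the method are nonlinear, with the Navier--Stokes equations as the main example \cite{SS,SMS}.

One cannot expect convergence when the steady flow is unstable. It is natural to expect it when, for each fixed design, time stepping converges from all data at a uniform exponential rate. A decaying learning rate should eventually freeze the design and let the flow and the adjoint catch up. In this paper we show that this expectation is false for the Navier--Stokes equations.

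We work on a two-dimensional torus $\T$ with unit viscosity and a prescribed mean velocity $\bar u\in\R^2$. Let $\Pi$ be the orthogonal projection onto divergence-free fields of mean zero, and let $(\cdot,\cdot)$ and $\norm{\cdot}_0$ be the inner product and norm of $L^2(\T)$. Given a target $h$ and $\gamma>0$, the objective function is
\begin{equation}\label{eq:J}
J(\theta)=\frac12\norm{u^*(\theta)-h}_0^2+\frac{\gamma}{2}|\theta|^2,
\end{equation}
where $u^*$ is divergence free, has mean $\bar u$ and solves
\begin{equation}\label{eq:steady}
-\Delta u^*+\Pi(u^*\cdot\nabla u^*)=f(\theta).
\end{equation}
The linearized operator at a field $u$ and its adjoint are
\[
\mathcal L_uv=-\Delta v+\Pi(u\cdot\nabla v+v\cdot\nabla u),\qquad
\mathcal L_u^\dagger\hat u=-\Delta\hat u+\Pi\Big(-u\cdot\nabla\hat u+\sum_j\hat u_j\nabla u_j\Big).
\]
If $\hat u^*(\theta)$ solves the adjoint PDE $\mathcal L^\dagger_{u^*}\hat u^*=u^*-h$, then $\nabla J(\theta)=(\nabla_\theta f,\hat u^*)+\gamma\theta$.

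\subsection{The online adjoint algorithm}

For this problem the algorithm of \cite{SS}, with learning rate $\alpha(t)$, reads
\begin{equation}\label{eq:alg}
\begin{aligned}
\partial_tu&=\Delta u-\Pi(u\cdot\nabla u)+f(\theta),\\
\partial_t\hat u&=-\mathcal L_u^\dagger\hat u+u-h,\\
\theta'&=-\alpha(t)\big((\nabla_\theta f(\theta),\hat u)+\gamma\theta\big).
\end{aligned}
\end{equation}
As in \cite{SS}, the design enters only through a source that is bounded together with two derivatives. We consider only problems for which $\mathcal L_{u^*(\theta)}$ is coercive, uniformly in $\theta$. This is the classical regime of energy stability, in which $u^*(\theta)$ is unique and attracts every solution exponentially fast.

Our first result, Theorem \ref{T:generic}, concerns an explicit family of problems with a scalar design variable, indexed by a large number $\Lambda$. As $\Lambda\to\infty$, the mean velocity grows, $\nabla u^*(\theta)\to0$ uniformly, and $J''\to\gamma$ uniformly. Fix any learning rate that decays more slowly than exponentially, and any initial adjoint from an open dense set, however small. Start the flow near $\bar u$ and the design in $[-1,1]$. Then $J(\theta(t))\to\infty$ and $J'(\theta(t))\to\infty$ for all large $\Lambda$. The same theorem shows that, on one fixed problem, every such learning rate fails on a nonempty open set of initial data.

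Our second result, Theorem \ref{T:warm}, shows that careful initialization gives no protection. Given the learning rate, we construct a problem with a single critical point on which \eqref{eq:alg} diverges from $(u^*(\theta_0),\hat u^*(\theta_0),\theta_0)=(\bar u,0,\theta_0)$ and from all nearby data. As a complement, Theorem \ref{T:normalized} shows by standard energy estimates that normalizing the design update restores convergence throughout the energy-stable regime, for Robbins--Monro learning rates.

The reason for the divergence is that \eqref{eq:alg} runs the adjoint forward in time. Perturbations of $u$ travel with velocity $\bar u$, and perturbations of $\hat u$ travel with velocity $-\bar u$. A shear flow whose profile moves with velocity $-\bar u$ averages out for the former and is stationary for the latter. It can therefore destabilize the adjoint equation while the forward equation stays stable. We show that the algorithm creates and maintains such a flow through the following loop.
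\begin{enumerate}
\item A Fourier coefficient of $\hat u$ rotates rapidly, and $\theta$ locks onto its phase. The speed of $\theta$ is then determined by $\bar u$ and does not depend on $\alpha(t)$.
\item At this speed the force is nearly resonant with the forward equation. It excites two large waves, whose Reynolds stress generates the moving shear flow.
\item The shear flow makes the same Fourier coefficient of $\hat u$ grow exponentially. The growth outweighs the decay of $\alpha(t)$, so the lock is never released.
\end{enumerate}

Existing convergence results for nonlinear problems do not meet this loop. Riedl, Sirignano and Spiliopoulos \cite{RSS} treat semilinear parabolic PDEs with the exact adjoint. The analyses of simultaneous methods in \cite{Gauger,JV,DV} rest on contraction or tracking inequalities for the state and adjoint iterations. The two-time-scale theorem of Borkar \cite{Borkar} assumes bounded iterates. Our examples show that a bound on the adjoint does not follow from uniform stability at each fixed design. Bock, Potschka, Sager and Schl\"oder \cite{Bock} gave finite-dimensional linear examples in which contraction of the forward solver does not carry over to a stationary one-shot iteration. In the linear setting of \cite{SS}, a decaying learning rate removes instabilities of that kind. Adjoints are also known to grow along chaotic flows \cite{Lea}, but there the forward linearization grows too, whereas here it decays. We know of no earlier proof that the online adjoint algorithm can diverge for uniformly stable Navier--Stokes flows.

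Several ingredients of the proof are classical. That stability at each frozen time does not imply stability of a time-dependent system is the point of the example of Markus and Yamabe \cite{MY}. Stabilization by a large mean velocity is studied in \cite{CMTZ}. Generating an unforced mode from two rapidly oscillating ones is the device of Agrachev and Sarychev \cite{AS}. The shear instability is that of Meshalkin and Sinai \cite{MS}, and we capture it by adding a cross term to Arnold's energy--enstrophy form \cite{Arnold}. The phase equation is a perturbation of Adler's \cite{Adler}. The contribution here is the closed loop and its control for all time.

Our examples are periodic, their mean velocity is very large, their design set is unbounded, and their forces are chosen to produce the resonance. They rule out a general convergence theorem. They do not say how often the resonance occurs in engineering computations.

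\subsection{Organization of the proof}

Section \ref{S:setup} contains the assumptions, the vorticity form of the algorithm, its well posedness and the family of examples. Section \ref{S:generic} proves divergence for a generic initial adjoint. Section \ref{S:warm} proves divergence from the exact initialization. Section \ref{S:normalized} treats the normalized update.

\section{Assumptions, notation and well posedness}\label{S:setup}

Let $\T=(\R/2\pi\Z)\times(\R/\sqrt2\pi\Z)$, with Lebesgue measure normalized to have mass one. The wave vectors are $k=(m,\sqrt2n)$ with $m,n\in\Z$, and we write $\zeta_k=\zeta_{m,n}$ for the Fourier coefficients of $\zeta$. Let $H^j$ be the Sobolev space of real functions or fields of mean zero, with norm $\norm{\zeta}_j^2=\sum_k|k|^{2j}|\zeta_k|^2$ and inner product $(\cdot,\cdot)_j$. The operator $A=-\Delta$ satisfies $A\ge1$ on these spaces. All vector fields are divergence free, and $h-\bar u\in H^0$.

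\begin{assumption}\label{A:f}
The map $f:\R^d\to H^4$ is $C^2$ and is bounded together with its first two derivatives.
\end{assumption}

\begin{assumption}\label{A:stable}
For each $\theta$, equation \eqref{eq:steady} has a solution with $\norm{\nabla u^*(\theta)}_{L^\infty}\le1/2$.
\end{assumption}

Assumption \ref{A:stable} gives
\begin{equation}\label{eq:coercive}
(\mathcal L_{u^*}v,v)=\norm v_1^2+(v\cdot\nabla u^*,v)\ge\tfrac12\norm v_1^2 .
\end{equation}
Since $(v\cdot\nabla v,v)=0$, every solution of the forward equation with fixed $\theta$ satisfies $\norm{u(t)-u^*}_0\le e^{-t/2}\norm{u(0)-u^*}_0$. In particular, $u^*(\theta)$ is unique.

\begin{assumption}\label{A:alpha}
The learning rate is $C^1$ on $[0,\infty)$ and $\inf_{t\ge0}e^{t/10}\alpha(t)>0$.
\end{assumption}

This covers every positive $C^1$ rate with $\alpha'/\alpha\to0$, a condition imposed in \cite{SS}. Examples are $\alpha(t)=c(1+t)^{-p}$ with $c>0$ and $p\ge0$.

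We will mostly use the vorticity form of \eqref{eq:alg}. Put $\nabla^\perp=(-\partial_2,\partial_1)$ and $K=\nabla^\perp\Delta^{-1}$, and write
\[
u=\bar u+K\omega,\qquad \hat u=-\nabla^\perp\chi,\qquad f=Kg .
\]
Then $(\hat u,v)=(\chi,\curl v)$, $\norm{\hat u}_0=\norm\chi_1$ and $\norm{u-\bar u}_4=\norm\omega_3$. Define
\[
b(\omega,\zeta)=K\omega\cdot\nabla\zeta,\qquad L_\omega\zeta=b(\omega,\zeta)+b(\zeta,\omega),
\]
and let $L_\omega^\dagger$ be the adjoint of $L_\omega$ in $H^0$. The algorithm becomes
\begin{equation}\label{eq:vort}
\begin{aligned}
\partial_t\omega+\bar u\cdot\nabla\omega+A\omega+b(\omega,\omega)&=g(\theta),\\
\partial_t\chi-\bar u\cdot\nabla\chi+A\chi+L_\omega^\dagger\chi&=A^{-1}(\omega-\curl h),\\
\theta'&=-\alpha(t)\big((\nabla_\theta g(\theta),\chi)+\gamma\theta\big).
\end{aligned}
\end{equation}
The identity $b(\omega,\zeta)=\operatorname{div}(\zeta K\omega)$, the embedding $H^2\subset L^\infty$ and the product estimate in $H^3$ give
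\begin{equation}\label{eq:bilinear}
\norm{b(\omega,\zeta)}_2\le C\norm\omega_3\norm\zeta_3,\qquad
\norm{L_\omega\zeta}_{j-1}+\norm{L^\dagger_\omega\zeta}_{j-1}\le C\norm\omega_3\norm\zeta_j\quad(j=0,1).
\end{equation}

\begin{lemma}\label{L:wp}
Let Assumption \ref{A:f} hold and let $\alpha$ be continuous. For all $(\omega_0,\chi_0,\theta_0)\in H^3\times H^1\times\R^d$, system \eqref{eq:vort} has a unique global solution that is continuous with values in this space. It depends continuously on the data on bounded time intervals, and $(\omega,\chi)\in L^2_{\rm loc}([0,\infty);H^4\times H^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:bilinear}, the terms other than $A\omega$ and $A\chi$ define a map from $H^3\times H^1\times\R^d$ to $H^2\times H^0\times\R^d$ that is Lipschitz on bounded sets. Since $\norm{e^{-tA}}_{H^{j-1}\to H^j}\le Ct^{-1/2}$, the contraction principle gives local well posedness. The force is bounded in $H^3$ whatever $\theta(t)$ is. The usual two-dimensional estimates \cite{Temam} therefore bound $\omega$ in $L^\infty H^3\cap L^2H^4$ on bounded intervals. The equation for $\chi$ is linear, so \eqref{eq:bilinear} bounds $\chi$ in $L^\infty H^1\cap L^2H^2$. Then $|\theta'|\le C(1+|\theta|)$ on bounded intervals, and the solution is global.
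\end{proof}

We now define the examples. For large $\Lambda$ put
\[
U=\Lambda^{42},\qquad\kappa=\Lambda^{23},\qquad h=\bar u=(U,\Lambda^2).
\]
We have not tried to reduce the exponents. Let
\[
V(x)=24\sqrt2\sin(\sqrt2x_2),\qquad W(x)=24\cos(2x_1)+24\sqrt2\cos(2x_1+\sqrt2x_2).
\]
The function $V$ is the vorticity of the Kolmogorov flow $(24\cos(\sqrt2x_2),0)$. Direct calculation gives
\begin{equation}\label{eq:stress}
b(V,V)=0,\qquad b(W,W)=-192\sin(2x_1)\sin(2x_1+\sqrt2x_2)=-2\partial_2V+96\cos(4x_1+\sqrt2x_2).
\end{equation}
Let $\tau\in(0,1]$ be the absolute constant chosen in the proof of Lemma \ref{L:G}. Fix a smooth function $a:\R\to[0,1]$ with $a=0$ on $(-\infty,\tau/2]$ and $a=1$ on $[\tau,\infty)$. For $\theta\in\R$ put $\vartheta=\kappa\theta$ and
\begin{equation}\label{eq:force}
\begin{aligned}
g_\Lambda(x,\theta)&=-\Lambda^{18}\cos(x_1+\vartheta)+G(x,\vartheta),\\
G(x,\vartheta)&=\Lambda^8\,a\Big(\frac\vartheta U\Big)\,(\partial_1W)\Big(x_1-\vartheta+\frac{\Lambda^7\vartheta}{U},\ x_2+\frac{\Lambda^2\vartheta}{U}\Big).
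\end{aligned}
\end{equation}
The first term locks the phase and the second drives the waves. For fixed $\theta$, the mean flow suppresses the response to both.

\begin{lemma}\label{L:frozen}
For large $\Lambda$, the force $f=Kg_\Lambda$ satisfies Assumptions \ref{A:f} and \ref{A:stable}. Uniformly in $\theta\in\R$,
\[
\norm{u^*(\theta)-\bar u}_4\le C\Lambda^{-24},\qquad|J'(\theta)-\gamma\theta|\le C\Lambda^{-25},\qquad|J''(\theta)-\gamma|\le C\Lambda^{-2}.
\]
\end{lemma}

\begin{proof}
Assumption \ref{A:f} is clear from \eqref{eq:force}. Let $\mathcal A=A+\bar u\cdot\nabla$. Every wave vector of $g_\Lambda$ has $|k\cdot\bar u|\ge U$, so $\norm{\mathcal A^{-1}\partial_\theta^ig_\Lambda}_3\le C\kappa^i\Lambda^{-24}$ for $i=0,1,2$. Also $\norm{\mathcal A^{-1}}_{H^2\to H^3}\le1$. By \eqref{eq:bilinear}, the map $\omega\mapsto\mathcal A^{-1}(g_\Lambda-b(\omega,\omega))$ is a contraction on a ball of radius $C\Lambda^{-24}$ in $H^3$. Differentiating the equation for its fixed point gives $\norm{\partial^i_\theta\omega^*}_3\le C\kappa^i\Lambda^{-24}$ for $i=0,1,2$. The claims follow from $\norm{\nabla u^*}_{L^\infty}\le C\norm{\omega^*}_3$ and $J=\frac12\norm{\omega^*}_{-1}^2+\frac\gamma2\theta^2$.
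\end{proof}

\section{Divergence for a generic initial adjoint}\label{S:generic}

The main result of the paper is the following theorem.

\begin{theorem}\label{T:generic}
There is an open dense set $\mathcal G\subset H^1$, invariant under multiplication by nonzero scalars, with the following property. For all $\gamma>0$ and $\xi\in\mathcal G$ there are $r>0$, $\Lambda_0$ and $C$ such that, if $\Lambda\ge\Lambda_0$, $\lambda\ge1$, the learning rate is continuous with
\begin{equation}\label{eq:alphacond}
\lambda\Lambda\,\alpha(t)\ge e^{-t/10}\qquad\text{for all }t\ge0,
\end{equation}
and the initial data satisfy
\[
\norm{\omega_0}_3\le r,\qquad\norm{\lambda^{-1}\chi_0-\xi}_1\le r,\qquad|\theta_0|\le1,
\]
then the online adjoint algorithm with the force \eqref{eq:force} behaves as follows.
\begin{itemize}
\item[(i)] For all $t\ge0$,
\[
\norm{\hat u(t)}_0\ge C^{-1}\lambda e^{t/10},\qquad|\theta(t)-\theta_0-\Lambda^{19}t|\le C\Lambda^{-22}(1+t).
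\]
In particular, $J(\theta(t))\to\infty$ and $J'(\theta(t))\to\infty$.
\item[(ii)] The flow satisfies $\sup_t\norm{\omega(t)}_3\le C\Lambda$. Every solution of the linearized equation $\partial_ty+\bar u\cdot\nabla y+Ay+L_{\omega(t)}y=0$ satisfies $\norm{y(t)}_0\le2e^{-(t-t_0)/2}\norm{y(t_0)}_0$ for $t\ge t_0\ge0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{R:quantifiers}
Under Assumption \ref{A:alpha}, condition \eqref{eq:alphacond} can be met in two ways. One can fix $\alpha$ and $\chi_0=\xi$, take $\lambda=1$ and let $\Lambda$ be large. Both $u_0=\bar u$ and $u_0=u^*(\theta_0)$ are then allowed. Alternatively, one can fix a single problem $\Lambda\ge\Lambda_0$ and take $\lambda$ large depending on $\alpha$. Theorem \ref{T:normalized}(ii) shows that the problem and the data cannot both be chosen independently of $\alpha$.
\end{remark}

\begin{remark}
By (ii) and duality, the homogeneous adjoint equation along the same flow is exponentially stable when it is solved backward in time. The instability comes from the direction in which the algorithm solves it.
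\end{remark}

The proof is a continuity argument based on a series of lemmas. Subsection \ref{SS:linear} provides two linear tools. Subsection \ref{SS:estimates} establishes the first two steps of the loop under a bootstrap hypothesis. Subsection \ref{SS:proof} establishes the third step and recovers the hypothesis.

\subsection{An expanding quadratic form and an averaging lemma}\label{SS:linear}

Put $d_k=1-2/|k|^2$ if $m\ne0$, and $d_k=1$ if $m=0$. Then $d_{\pm1,0}=-1$, $d_{\pm1,\pm1}=1/3$, and $0<d_k\le1$ whenever $k\neq(\pm1,0)$. Define
\[
P(\chi)=-\sum_{k\ne0}\frac{|\chi_k|^2}{d_k}+\im\big(\overline{\chi_{1,0}}\,(\chi_{1,1}+\chi_{1,-1})\big),
\]
and let $\mathsf P$ be the bounded symmetric operator on $H^0$ with $P(\chi)=(\mathsf P\chi,\chi)$.

\begin{lemma}\label{L:P}
For all $\chi\in H^1$,
\begin{equation}\label{eq:P}
-2\big(\mathsf P(A+L_V^\dagger)\chi,\chi\big)\ge\norm\chi_1^2,\qquad P(\chi)\le5|\chi_{1,0}|^2-\norm\chi_0^2\le\tfrac32\norm\chi_0^2 .
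\end{equation}
\end{lemma}

\begin{proof}
We have $L_V\zeta=24\cos(\sqrt2x_2)\,\partial_1(1-2A^{-1})\zeta$. Thus the equation $\chi'=-(A+L_V^\dagger)\chi$ reads
\begin{equation}\label{eq:chain}
\chi_{m,n}'=-|k|^2\chi_{m,n}+12\,i\,m\,d_k\,(\chi_{m,n-1}+\chi_{m,n+1}).
\end{equation}
The left side of the first inequality in \eqref{eq:P} is the derivative $P'$ of $P$ along this equation. The coupling does not contribute to the derivative of $\sum|\chi_k|^2/d_k$, because $\sum_n\overline{\chi_{m,n}}(\chi_{m,n-1}+\chi_{m,n+1})$ is real.

Put $z=\chi_{1,0}$, $p=\chi_{1,1}+\chi_{1,-1}$ and $v=\chi_{1,2}+\chi_{1,-2}$. Then $z'=-z-12ip$ and $p'=-3p+4i(2z+v)$. Hence
\[
\im(\bar zp)'=-4\im(\bar zp)+12|p|^2+8|z|^2+4\re(\bar zv)\ge6|z|^2-4|v|^2 .
\]
Write $\sum'$ for the sum over $k\neq(\pm1,0)$. We obtain
\[
P'\ge-4|z|^2+2{\sum}'|k|^2|\chi_k|^2+6|z|^2-4|v|^2\ge2|z|^2+{\sum}'|k|^2|\chi_k|^2=\norm\chi_1^2,
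\]
since $\sum'|k|^2|\chi_k|^2\ge18(|\chi_{1,2}|^2+|\chi_{1,-2}|^2)\ge9|v|^2$. Next,
\[
P(\chi)\le2|z|^2-{\sum}'|\chi_k|^2-2|p|^2+|z||p|\le3|z|^2-{\sum}'|\chi_k|^2=5|z|^2-\norm\chi_0^2 .
\]
The last inequality in \eqref{eq:P} follows from $2|z|^2\le\norm\chi_0^2$.
\end{proof}

Thus a solution of \eqref{eq:chain} that enters the cone $\{P>0\}$ stays there and grows exponentially, and $|\chi_{1,0}|$ controls its norm. The adjoint in the algorithm will be compared with the solution of
\begin{equation}\label{eq:averaged}
\partial_t\eta^\mu+A\eta^\mu+a(t)^2L_V^\dagger\eta^\mu=\tfrac\mu2a(t)^2V,\qquad\eta^\mu(0)=\xi,\qquad\mu\in[0,1].
\end{equation}
Different values of $m$ decouple in \eqref{eq:averaged}. The source acts only on the modes with $m=0$, which solve a heat equation and stay bounded. Define
\[
\mathcal G=\big\{\xi\in H^1:\ \eta^0_{1,0}(t)\ne0\text{ for all }t\ge0,\text{ and }P(\eta^0(T))>0\text{ for some }T\ge1\big\}.
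\]

\begin{lemma}\label{L:G}
The set $\mathcal G$ is open and contains $e_c=2\re(ce^{ix_1})$ for all $c\in\mathbb C\setminus\{0\}$. For every $\xi\in H^1$, we have $\xi+e_c\in\mathcal G$ for almost every $c\in\mathbb C$. In particular, $\mathcal G$ is dense.
\end{lemma}

\begin{proof}
If $P(\eta^0(T))>0$ with $T\geq1$, then $\eta^0_{1,0}\ne0$ on $[T,\infty)$ by Lemma \ref{L:P}. The remaining conditions concern the compact interval $[0,T]$, so $\mathcal G$ is open.

For $\xi=e_c$, the energy estimate gives $\norm{\eta^0(t)-e_c}_0\le C|c|t$ on $[0,1]$, with the same $C$ for all $a$ with values in $[0,1]$. Since $P(e_c)=2|c|^2$, there is an absolute constant $\tau\in(0,1]$ such that $P(\eta^0)>0$ on $[0,\tau]$ whenever $c\neq0$. This is our choice of $\tau$. For $t\ge\tau$ we have $a=1$, and Lemma \ref{L:P} keeps $P$ positive. Thus $e_c\in\mathcal G$.

Let $z_\xi$ and $z_1$ be the $(1,0)$ coefficients of the solutions with data $\xi$ and $e_1$. The coefficient for the data $\xi+e_c$ is $z_\xi+cz_1$. It can vanish only if $c$ lies on the $C^1$ curve $t\mapsto-z_\xi(t)/z_1(t)$, which is a null set. Finally, if $P(\eta^0)\le0$ on $[1,\infty)$, then \eqref{eq:P} gives $\int_1^\infty\norm{\eta^0}_1^2dt<\infty$. This happens for at most one $c$, because the solution with data $e_{c-c'}$ grows exponentially when $c\ne c'$.
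\end{proof}

Let $\mathcal F$ be the space of real trigonometric polynomials of mean zero with $|m|\le4$ and $|n|\le2$, and fix a norm $|\cdot|$ on it. The next lemma shows that a large coefficient in $\mathcal F$ has little effect if its primitive in time is small enough.

\begin{lemma}\label{L:avg}
Let $(M_\sigma,\mathsf Q,j)$ be one of $(L_\sigma,I,0)$, $(L_\sigma,I,3)$, $(L^\dagger_\sigma,I,0)$, $(L^\dagger_\sigma,\mathsf P,0)$. Let $\Omega(t)\in\mathcal F$ be $C^1$ with $|\Omega|(1+|\Omega'|)\le\varepsilon$. Suppose that $y\in L^2H^{j+1}$ and $F\in L^2H^{j-1}$ satisfy
\[
\partial_ty+Ay+M_{\Omega'}y=F
\]
on a time interval. Then there is an absolutely continuous function $\mathcal E(t)$ such that, with an absolute constant $C$,
\[
|\mathcal E-(\mathsf Qy,y)_j|\le C\varepsilon\norm y_j^2,\qquad
|\mathcal E'-2(\mathsf Q(F-Ay),y)_j|\le C\varepsilon\big(\norm y_{j+1}^2+\norm F_{j-1}^2\big).
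\]
\end{lemma}

\begin{proof}
For $\sigma\in\mathcal F$ put $q_\sigma(y,\tilde y)=(\mathsf QM_\sigma y,\tilde y)_j+(\mathsf QM_\sigma\tilde y,y)_j$. In the Fourier basis all operators involved are band matrices: the entry $(k,l)$ vanishes unless $|k-l|\le C$. The entries of $\mathsf P+I$ are $O(|k|^{-2})$. Hence $\mathsf QM_\sigma$ equals $\pm K\sigma\cdot\nabla$ plus a band matrix with entries $O(|\sigma|)$.

The transport operator is skew in $H^0$ and has entries $T_{kl}=O(|\sigma||k|)$. It contributes $\pm(|k|^{2j}-|l|^{2j})T_{kl}=O(|\sigma||k|^{2j})$ to the matrix of $q_\sigma$. So $q_\sigma$ has a band matrix with entries $O(|\sigma||k|^{2j})$, and
\[
|q_\sigma(y,\tilde y)|\le C|\sigma|\min\big\{\norm y_j\norm{\tilde y}_j,\ \norm y_{j+1}\norm{\tilde y}_{j-1}\big\}.
\]
Set $\mathcal E=(\mathsf Qy,y)_j+q_\Omega(y,y)$. The two terms $\pm q_{\Omega'}(y,y)$ cancel in its derivative, which leaves
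\[
\mathcal E'=2(\mathsf Q(F-Ay),y)_j+2q_\Omega(y,\partial_ty).
\]
It remains to use $\norm{\partial_ty}_{j-1}\le C(1+|\Omega'|)\norm y_{j+1}+\norm F_{j-1}$.
\end{proof}

\subsection{Estimates for the online adjoint algorithm}\label{SS:estimates}

Fix $\gamma>0$ and $\xi\in\mathcal G$. By Lemma \ref{L:P} we have $P(\eta^0(t))\to\infty$, while $P(\eta^\mu)-P(\eta^0)$ is bounded. Choose $T\ge1$ with $P(\eta^\mu(T))\ge3\cdot10^4$ for all $\mu\in[0,1]$, and put
\begin{equation}\label{eq:M}
M=2\max\Big\{4+3e^{T/8},\ \ 1+\norm V_3+\norm W_3,\ \ \max_{0\le t\le T,\ 0\le\mu\le1}\frac{\norm{\eta^\mu(t)}_0+e^{t/10}}{|\eta^\mu_{1,0}(t)|}\Big\}.
\end{equation}

In the rest of Section \ref{S:generic} we rename $\lambda^{-1}\chi$ as $\chi$ and put $\mu=1/\lambda$. The source in the adjoint equation is then $\mu A^{-1}\omega$, and
\begin{equation}\label{eq:vartheta}
\vartheta'=-\alpha\big(\lambda\kappa^2(\partial_\vartheta g_\Lambda,\chi)+\gamma\vartheta\big).
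\end{equation}
For any function $\zeta$ we write $\zeta^\pm(t,x)=\zeta(t,x\pm\bar ut)$. Transport by $\bar u$ disappears from the equations for $\omega^+$ and $\chi^-$. Put
\[
z(t)=\chi^-_{1,0}(t)=e^{-iUt}\chi_{1,0}(t).
\]
Our bootstrap hypothesis is that, on an interval $[0,t_*]$,
\begin{equation}\label{eq:boot}
\norm{\chi(t)}_0+e^{t/10}\le M|z(t)|,\qquad\norm{\omega(t)}_3\le M\Lambda .
\end{equation}
All estimates in this subsection hold on $[0,t_*]$, for $r$ small and $\Lambda$ large. The constants, including those in $O(\cdot)$ and the thresholds for $r$ and $\Lambda$, depend only on $\gamma$ and $\xi$. In particular they do not depend on $\lambda$, $\alpha$ or $t_*$.

Let $\varphi$ be the continuous argument of $z$ with $|\vartheta(0)-\varphi(0)|\le\pi$. We first show that $\varphi'$ is slowly varying, up to a small rapid oscillation.

\begin{lemma}\label{L:phase}
Assume \eqref{eq:boot}. Then $\norm{\partial_t\chi^-}_{-2}\le C\Lambda|z|$ and $|\varphi'|\le C\Lambda$. Moreover,
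\[
\varphi'=\beta+q'+O(\Lambda^{-24}),\qquad\text{where}\quad|\beta|\le C\Lambda,\quad|\beta'|\le C\Lambda^3,\quad|q|\le C\Lambda^{-41}.
\]
\end{lemma}

\begin{proof}
We have $\partial_t\chi^-=-A\chi^--L^\dagger_{\omega^-}\chi^-+\mu A^{-1}\omega^-$. The first two bounds follow from \eqref{eq:bilinear}, \eqref{eq:boot} and $|z|\ge1/M$. Extend $(\cdot,\cdot)$ bilinearly to complex functions and define the linear functional
\[
\ell(t,\sigma)=\im\frac{\mu\sigma_{1,0}-(\chi^-,L_\sigma e^{-ix_1})}{z}.
\]
Then $\varphi'=\im(z'/z)=\ell(t,\omega^-)$. Since $\norm{L_\sigma e^{-ix_1}}_j\le C\norm\sigma_{j+1}$ for $j=0,2$,
\[
|\ell(t,\sigma)|\le C\norm\sigma_1,\qquad|(\partial_t\ell)(t,\sigma)|\le C\Lambda\norm\sigma_3 .
\]
Split $\omega^-=\omega^{\rm m}+\omega^{\rm o}$, where $\omega^{\rm m}$ is the average in $x_1$. We have
\[
\partial_t\omega^-+2U\partial_1\omega^-=-2\Lambda^2\partial_2\omega^--A\omega^--b(\omega^-,\omega^-)+g_\Lambda^- .
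\]
The force has zero average in $x_1$, so $\norm{\partial_t\omega^{\rm m}}_1\le C\Lambda^3$. Thus $\beta=\ell(t,\omega^{\rm m})$ has the stated bounds.

The whole right side is $O(\Lambda^{18})$ in $H^1$. With $\Xi=-\partial_1^{-1}\omega^{\rm o}/(2U)$, this gives $\norm{\omega^{\rm o}-\partial_t\Xi}_1\le C\Lambda^{-24}$ and $\norm\Xi_3\le C\Lambda^{-41}$. Put $q=\ell(t,\Xi)$. Then $\ell(t,\omega^{\rm o})=q'-(\partial_t\ell)(t,\Xi)+O(\Lambda^{-24})=q'+O(\Lambda^{-24})$.
\end{proof}

Define the phase lag $\psi$, a clock $s$ and a small number $\rho$ by
\[
\psi=\vartheta-Ut-\varphi,\qquad s=t+\varphi/U,\qquad\rho=\Lambda^{-10}.
\]
Since $|\varphi(0)|\le\kappa+\pi$, Lemma \ref{L:phase} gives
\begin{equation}\label{eq:clock}
|s'-1|\le C\Lambda^{-41},\qquad|s-t|\le C\Lambda^{-19}(1+t).
\end{equation}

\begin{lemma}[Phase locking]\label{L:lock}
Assume \eqref{eq:alphacond} and \eqref{eq:boot}. Then $|\psi|\le3\pi$. There is an interval $E$ of length at most $1/U$ such that
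\[
e^{i\psi(t)}=\varsigma(t)-iw(t)+O(\rho^2)\qquad\text{for }t\notin E .
\]
Here $\varsigma$ takes values in $\{-1,1\}$ and has at most one jump, and $w=\rho\re(c_0(t)e^{4iUt})$ with $|c_0|\le C$ and $|c_0'|\le C\Lambda^7$. If $\psi(0)\in(-\pi/3,-\pi/6)$, then also $\theta(t)\ge\theta_0$.
\end{lemma}

\begin{proof}
We argue as long as $|\psi|\le3\pi$, and will see that this bound is never attained. Put $X=(x_1-Ut-\varphi+\Lambda^7s,\ x_2+\Lambda^2s)$. We have $\vartheta=Us+\psi$, and $W$ is $\pi$-periodic in $x_1$. Therefore
\begin{equation}\label{eq:G}
\begin{aligned}
G&=\Lambda^8\big[a(s)(\partial_1W)(X)+O(|\sin\psi|+\Lambda^{-35})\big],\\
\partial_\vartheta G&=-\Lambda^8\big[a(s)(\partial_1^2W)(X)+O(|\sin\psi|+\Lambda^{-35})\big].
\end{aligned}
\end{equation}
Define $w=-\rho\,a(s)\big((\partial_1^2W)(X),\chi\big)/|z|$. In the frame of $\chi^-$, the argument $X$ becomes $(x_1-2Ut-\varphi+\Lambda^7s,\ x_2+\Lambda^2\varphi/U)$. The function $W$ has only modes with $m=\pm2$. By Lemma \ref{L:phase}, the corresponding coefficients of $\chi^-/|z|$ have derivatives $O(\Lambda)$. So $w$ has the stated form. In particular $|w|\le C\rho$ and $|w'|\le U$.

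Since $(\sin(x_1+\vartheta),\chi)=|z|\sin\psi$, equation \eqref{eq:vartheta} gives
\[
\psi'=-\Gamma\Big(\sin\psi+\frac{(\partial_\vartheta G,\chi)}{\Lambda^{18}|z|}+\frac{\gamma\vartheta}{\lambda\Lambda^{64}|z|}+\frac{U+\varphi'}{\Gamma}\Big),\qquad\Gamma=\alpha\lambda\Lambda^{64}|z| .
\]
By \eqref{eq:alphacond} and \eqref{eq:boot}, $\Gamma\ge\Lambda^{63}/M$. Also $|\vartheta|\le CU(1+t)$ and $|z|\ge e^{t/10}/M$. The last two terms in the bracket are thus $O(\Lambda^{-21})$. With $S=\sin\psi+w$, we obtain a constant $C_1\ge1$ such that
\[
\psi'=-\Gamma(S+R),\qquad|R|\le C_1(\rho|S|+\rho^2).
\]
Whenever $|S|\ge4C_1\rho^2$, we have $|R|\le|S|/2$. Then $\psi'$ has the sign of $-S$, and $|\psi'|\ge\Gamma\rho^2\ge\Lambda U/M$.

When $|S|=4C_1\rho^2$, we also have $|\cos\psi|\ge1/2$. Then $S'=\psi'\cos\psi+w'$ has the sign of $-S\cos\psi$. Consider the two regions
\[
\Sigma_\pm=\{|S|\le4C_1\rho^2,\ \pm\cos\psi>0\}.
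\]
It follows that the solution cannot leave $\Sigma_+$ and cannot enter $\Sigma_-$. The set $E$ of times spent outside both regions is therefore an interval, possibly empty.

On $E$ the sign of $S$ is constant. So $\psi$ is monotone on $E$ and moves by at most $4\pi/3$, and the length of $E$ is at most $5M/(\Lambda U)\le1/U$. In $\Sigma_\pm$ we have $\sin\psi=-w+O(\rho^2)$ and $\cos\psi=\pm1+O(\rho^2)$. This gives the expansion of $e^{i\psi}$. It also gives $|\psi|\le\pi+4\pi/3+C\rho<3\pi$.

If $\psi(0)\in(-\pi/3,-\pi/6)$, then $\psi$ increases until it enters $\Sigma_+$ near $0$. Hence $\psi\ge\psi(0)$. Since $U+\varphi'>0$, we get $\vartheta\ge\vartheta(0)$.
\end{proof}

We next compute the flow produced by the locked design. In the frame of $\omega^+$, the argument $X$ becomes
\[
Y=\big(x_1-\varphi+\Lambda^7s,\ x_2+\Lambda^2(t+s)\big).
\]
Define the approximate vorticity and the error level by
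\[
\omega^{\rm a}=a(s)^2V(Y)+\Lambda a(s)W(Y),\qquad\epsilon=r+\Lambda^{-1}.
\]

\begin{lemma}[The forward flow]\label{L:forward}
Assume \eqref{eq:alphacond} and \eqref{eq:boot}. Then $\norm{\omega^+-\omega^{\rm a}}_3\le C\epsilon$, and the decay estimate of Theorem \ref{T:generic}(ii) holds on $[0,t_*]$.
\end{lemma}

\begin{proof}
\emph{Step 1: negligible forces.} Let $\mathcal DF(t)=\int_0^te^{-(t-t')A}F(t')\,dt'$. Call a function $F$ with values in the complexification of $\mathcal F$ \emph{negligible} if $|\mathcal DF|\le C\Lambda^{-2}$ on $[0,t_*]$. The following are negligible:
\begin{itemize}
\item[(N1)] a function that is $O(\Lambda^{-2})$ outside $E$ and $O(\Lambda^{18})$ on $E$;
\item[(N2)] the derivative of a function that is $O(\Lambda^{-2})$;
\item[(N3)] a function $c(t)e^{iNt}$ with a constant frequency $N$ and $|c|+|c'|\le C\Lambda^{-2}|N|$.
\end{itemize}
Item (N1) is immediate, and (N2) follows from $\mathcal D(F')=F-e^{-tA}F(0)-A\mathcal DF$. Item (N3) follows from these two and the identity
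\begin{equation}\label{eq:parts}
ce^{iNt}=\Big(\frac{ce^{iNt}}{iN}\Big)'-\frac{c'e^{iNt}}{iN}.
\end{equation}
In (N3) we may allow $c$ one jump, which adds a boundary term of size $C\sup|c|/|N|$. We write $\equiv$ for equality up to a negligible function.

\emph{Step 2: the residual.} We claim that
\[
\mathcal R:=g_\Lambda^+-\partial_t\omega^{\rm a}-A\omega^{\rm a}-b(\omega^{\rm a},\omega^{\rm a})\equiv0 .
\]
The first term of $g_\Lambda^+$ is $-\Lambda^{18}\re\big(e^{i(x_1+2Ut+\varphi)}e^{i\psi}\big)$. Since $\Lambda^{18}\rho^2=\Lambda^{-2}$, Lemma \ref{L:lock} and (N1) allow us to replace $e^{i\psi}$ by $\varsigma-iw$. The result is a sum of terms $ce^{iNt}$ with $|N|\in\{2U,6U\}$ and $|c|+|c'|\le C\Lambda^{19}$, which are negligible by (N3). For the second term we use \eqref{eq:G} and $\Lambda^8\rho=\Lambda^{-2}$. Thus
\[
g^+_\Lambda\equiv\Lambda^8a\,\partial_1W .
\]
Here and below, $a$ and $a'$ are evaluated at $s$, and all profiles are evaluated at $Y$.

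By \eqref{eq:clock}, replacing $s'$ by $1$ changes $\partial_t\omega^{\rm a}$ by $O(\Lambda^{-33})$. Using this and \eqref{eq:stress},
\begin{align*}
\partial_t\omega^{\rm a}&\equiv2aa'V+2\Lambda^2a^2\partial_2V+\Lambda a'W+\Lambda^8a\,\partial_1W-\Lambda a\varphi'\partial_1W+2\Lambda^3a\,\partial_2W,\\
b(\omega^{\rm a},\omega^{\rm a})&=\Lambda a^3L_VW-2\Lambda^2a^2\partial_2V+96\Lambda^2a^2\cos(4Y_1+\sqrt2Y_2).
\end{align*}
The terms of order $\Lambda^8$ cancel in $\mathcal R$. So do the terms $\pm2\Lambda^2a^2\partial_2V$, which is the balance between the Reynolds stress and the drift of the shear flow. We are left with
\begin{align*}
\mathcal R\equiv{}&-2(aa'+a^2)V+\Lambda a\varphi'\partial_1W\\
&-\big[\Lambda a'W+\Lambda aAW+2\Lambda^3a\,\partial_2W+\Lambda a^3L_VW+96\Lambda^2a^2\cos(4Y_1+\sqrt2Y_2)\big].
\end{align*}

The first term is of type (N3), with $|N|=2\sqrt2\Lambda^2$ and $|c|+|c'|\le C$. Every mode in the bracket has $m\in\{\pm2,\pm4\}$. It is of type (N3), with $N=m\Lambda^7$, $|c|\le C\Lambda^3$ and $|c'|\le C\Lambda^5$.

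The remaining term is a sum of terms $\varphi'ce^{iNt}$ with $|N|=2\Lambda^7$, $|c|\le C\Lambda$ and $|c'|\le C\Lambda^3$. Insert the decomposition of $\varphi'$ from Lemma \ref{L:phase}. The part containing $\beta$ is of type (N3), since $|\beta c|+|(\beta c)'|\le C\Lambda^4$. The part containing $q'$ equals $(qce^{iNt})'+O(\Lambda^{-33})$, and the rest is $O(\Lambda^{-23})$. This proves the claim.

\emph{Step 3: stability.} Apply \eqref{eq:parts} to the modes of $\omega^{\rm a}$, with $|N|=2\sqrt2\Lambda^2$ for $V$ and $|N|=2\Lambda^7$ for $W$. This gives $\Omega(t)\in\mathcal F$ with
\[
|\omega^{\rm a}-\Omega'|\le C\Lambda^{-2},\qquad|\Omega|\le C\Lambda^{-2},\qquad|\Omega'|\le C\Lambda .
\]
So Lemma \ref{L:avg} applies with $\varepsilon=C\Lambda^{-1}$. Put $y=\omega^+-\omega^{\rm a}-\mathcal D\mathcal R$. By \eqref{eq:clock} we have $a(s(0))=0$, so $y(0)=\omega_0$. Moreover,
\[
\partial_ty+Ay+L_{\Omega'}y=F:=-L_{\omega^{\rm a}-\Omega'}y-L_{\omega^{\rm a}}\mathcal D\mathcal R-b(y+\mathcal D\mathcal R,\,y+\mathcal D\mathcal R).
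\]
By \eqref{eq:bilinear} and Step 2, $\norm F_2\le C(\Lambda^{-1}+\Lambda^{-2}\norm y_3+\norm y_3^2)$. Lemma \ref{L:avg} with $j=3$ gives $\mathcal E=(1+O(\Lambda^{-1}))\norm y_3^2$ and
\[
\mathcal E'\le-\norm y_4^2+C\norm F_2^2\le-\tfrac12\mathcal E+C\mathcal E^2+C\Lambda^{-2}.
\]
Since $\mathcal E(0)\le2r^2$, we get $\mathcal E\le C\epsilon^2$ for small $\epsilon$. This is the first assertion.

In the frame of $\omega^+$, the linearized equation is $\partial_ty+Ay+L_{\Omega'}y=-L_{\omega^+-\Omega'}y$. The right side is at most $C\epsilon\norm y_0$ in $H^{-1}$. Lemma \ref{L:avg} with $j=0$ gives $\mathcal E=(1+O(\Lambda^{-1}))\norm y_0^2$ and $\mathcal E'\le-(2-C\epsilon)\norm y_1^2\le-\mathcal E$. This is the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{T:generic}}\label{SS:proof}

\begin{lemma}[Growth of the adjoint]\label{L:close}
Assume \eqref{eq:alphacond} and \eqref{eq:boot}. Then both inequalities in \eqref{eq:boot} are strict on $[0,t_*]$.
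\end{lemma}

\begin{proof}
For the second inequality this follows from Lemma \ref{L:forward} and \eqref{eq:M}. For the first we use the frame in which the shear flow is at rest,
\[
\zeta^\circ(t,x)=\zeta(t,\ x_1-Ut,\ x_2-\Lambda^2s).
\]
Then $\chi^\circ_{1,0}=z$. By \eqref{eq:clock} and $\xi\in H^1$, we have $\norm{\chi^\circ(0)-\xi}_0\le C\epsilon$. The adjoint equation is
\[
\partial_t\chi^\circ+A\chi^\circ+L^\dagger_{\omega^\circ}\chi^\circ=\mu A^{-1}\omega^\circ+\Lambda^2(1-s')\partial_2\chi^\circ .
\]
By Lemma \ref{L:forward}, up to an error $O(\epsilon)$ in $H^3$ the function $\omega^\circ$ equals
\[
a(s)^2V(x)+\Lambda a(s)W(x_1-2Ut-\varphi+\Lambda^7s,\ x_2).
\]
By \eqref{eq:clock}, $a(s)-a(t)=O(\Lambda^{-19})$ for $t\le2$, and $a(s)=a(t)=1$ for $t\ge2$. Apply \eqref{eq:parts} to the second term with $|N|=4U$, $|c|\le C\Lambda$ and $|c'|\le C\Lambda^8$. We obtain a new function $\Omega(t)\in\mathcal F$ with
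\[
\norm{\omega^\circ-a(t)^2V-\Omega'}_3\le C\epsilon,\qquad|\Omega|\le C\Lambda^{-41},\qquad|\Omega'|\le C\Lambda .
\]
Put $y=\chi^\circ-\mu A^{-1}\Omega$. From now on $a$ means $a(t)$. By \eqref{eq:bilinear} and $A^{-1}V=V/2$,
\begin{equation}\label{eq:y}
\partial_ty+Ay+L^\dagger_{\Omega'}y+a^2L_V^\dagger y=\tfrac\mu2a^2V+F_1,\qquad\norm{F_1}_{-1}\le C\epsilon(1+\norm y_0).
\end{equation}

\emph{Times $t\le T$.} Let $\eta=\eta^\mu$ solve \eqref{eq:averaged}. Since $\xi\in H^1$, the function $\mathcal N=1+\norm\eta_2+\norm{\partial_t\eta}_0$ is bounded in $L^2(0,T)$, uniformly in $\mu$. Put $\tilde y=y-\eta+L_\Omega^\dagger\eta$. The terms $\pm L^\dagger_{\Omega'}\eta$ cancel in its equation, which is
\[
\partial_t\tilde y+A\tilde y+L^\dagger_{\Omega'}\tilde y=-a^2L_V^\dagger\tilde y+F_1+L^\dagger_\Omega\partial_t\eta+\big(A+L^\dagger_{\Omega'}+a^2L^\dagger_V\big)L^\dagger_\Omega\eta .
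\]
The right side is at most $C\norm{\tilde y}_0+C\epsilon\mathcal N$ in $H^{-1}$. Lemma \ref{L:avg} with $\mathsf Q=I$ gives a function $\mathcal E$ comparable to $\norm{\tilde y}_0^2$ with $\mathcal E'\le C\mathcal E+C\epsilon^2\mathcal N^2$. By Gronwall's inequality,
\begin{equation}\label{eq:finite}
\norm{\chi^\circ(t)-\eta^\mu(t)}_0\le C\epsilon\qquad\text{for }t\le\min\{T,t_*\}.
\end{equation}
For small $\epsilon$, the last entry in \eqref{eq:M} makes the first inequality in \eqref{eq:boot} strict at these times.

\emph{Times $T\le t\le t_*$.} Now $a=1$. Apply Lemma \ref{L:avg} to \eqref{eq:y} with $\mathsf Q=\mathsf P$ and $F=-L_V^\dagger y+\frac\mu2V+F_1$. We have $\mathsf PV=-V$ and $\norm V_0=24$. By Lemma \ref{L:P},
\[
\mathcal E\le2\norm y_0^2,\qquad\mathcal E'\ge(1-C\epsilon)\norm y_1^2-24\norm y_0-C\epsilon .
\]
If $\mathcal E\ge2\cdot10^4$, then $\norm y_0\ge100$, and so $\mathcal E'\ge\frac12\norm y_0^2\ge\frac14\mathcal E$. By \eqref{eq:finite} and the choice of $T$, we have $\mathcal E(T)>2\cdot10^4$. Hence $\mathcal E(t)\ge2\cdot10^4e^{(t-T)/4}$. On the other hand, \eqref{eq:P} gives
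\[
\mathcal E\le P(\chi^\circ)+C\Lambda^{-1}(1+\norm\chi_0^2)\le5|z|^2-\tfrac12\norm\chi_0^2+1 .
\]
Therefore $5|z|^2\ge\frac12\norm\chi_0^2+e^{(t-T)/4}$. This implies
\[
\norm\chi_0+e^{t/10}\le(4+3e^{T/8})|z|\le\tfrac M2|z| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:generic}]
The set $\mathcal G$ is open and dense by Lemma \ref{L:G}, and it is invariant under scaling by its definition. For small $r$, both inequalities in \eqref{eq:boot} are strict at $t=0$. The solution is global and continuous by Lemma \ref{L:wp}. By Lemma \ref{L:close}, there is no first time at which one of the inequalities becomes an equality. So \eqref{eq:boot} holds for all $t\ge0$.

Part (ii) now follows from Lemma \ref{L:forward}. For part (i), note that $\norm{\hat u}_0=\lambda\norm\chi_1\ge\lambda|z|\ge\lambda e^{t/10}/M$. Also $\kappa\theta=Ut+\varphi+\psi$, with $|\varphi'|\le C\Lambda$ and $|\psi|\le3\pi$. This gives the estimate for $\theta$, so $\theta(t)\to\infty$. The statements about $J$ and $J'$ follow from Lemma \ref{L:frozen}.
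\end{proof}

\section{Divergence from the exact steady flow and adjoint}\label{S:warm}

Theorem \ref{T:generic} does not cover the initial adjoints $\hat u_0=0$ and $\hat u_0=\hat u^*(\theta_0)$. We now treat both at once. The cost is that the force depends on the learning rate, $|\theta_0|$ is large, and $J$ need not be convex.

\begin{theorem}\label{T:warm}
Let $\gamma>0$, let $0<\varepsilon\le1/2$, and let $\alpha$ satisfy Assumption \ref{A:alpha}. There are a mean velocity $\bar u=h$, a force satisfying Assumption \ref{A:f} with $d=1$, and $\theta_0\in\R$ such that the following hold.
\begin{itemize}
\item[(i)] $\sup_\theta\norm{\nabla u^*(\theta)}_{L^\infty}\le\varepsilon$, and the only critical point of $J$ is a nondegenerate global minimum.
\item[(ii)] $u^*(\theta_0)=\bar u$ and $\hat u^*(\theta_0)=0$.
\item[(iii)] For all initial data in a neighborhood of $(\bar u,0,\theta_0)$ in $(\bar u+H^4)\times H^0\times\R$, the solution of \eqref{eq:alg} satisfies $J(\theta(t))\to\infty$ and $J'(\theta(t))\to\infty$.
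\end{itemize}
\end{theorem}

The idea is to change $g_\Lambda$ for negative $\theta$, so that during the first unit of time the algorithm itself produces an adjoint in $\mathcal G$.

If $\omega$ and $\chi$ depend only on $x_1$, then $b(\omega,\omega)=0$ and $L_\omega^\dagger\chi=0$. Suppose that $g$, $\omega$ and $\chi$ contain only the modes $(\pm1,0)$, and denote their $(1,0)$ coefficients by $\mathsf g$, $\mathsf w$ and $\mathsf x$. Then \eqref{eq:vort} reduces to
\begin{equation}\label{eq:ode}
\mathsf w'+(1+iU)\mathsf w=\mathsf g(\theta),\qquad\mathsf x'+(1-iU)\mathsf x=\mathsf w,\qquad\theta'=-\alpha\big(2\re(\bar{\mathsf x}\,\partial_\theta\mathsf g)+\gamma\theta\big).
\end{equation}
The steady state and the objective are
\begin{equation}\label{eq:Jmode}
\mathsf w^*=\frac{\mathsf g(\theta)}{1+iU},\qquad J(\theta)=\frac{|\mathsf g(\theta)|^2}{1+U^2}+\frac\gamma2\theta^2 .
\end{equation}

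\begin{lemma}\label{L:starter}
Let $\delta>0$ be small enough, depending only on $\alpha$ and $\gamma$. For every $U\ge1$ there are $\theta_0<-1$ and a $C^2$ function $\mathsf g$ with compact support in $(\theta_0,-1)$ such that $|\mathsf w^*|\le C\delta$ and $J'<0$ on $(-\infty,-1]$, where $C$ is absolute. The solution of \eqref{eq:ode} that starts at $(0,0,\theta_0)$ has $\theta\le-1$ on $[0,1]$, and equals $(0,\delta e^{i\pi/4},-1)$ at time $1$.
\end{lemma}

\begin{proof}
Fix a smooth $v\ge0$ with compact support in $(0,1)$ and $\int_0^1e^{t-1}v\,dt=1$. Let $Z'+Z=v$ and $Z(0)=0$, so that $Z\ge0$ and $Z(1)=1$. With $\mathsf e(t)=\delta e^{i(U(t-1)+\pi/4)}$, put
\[
\mathsf x=Z\mathsf e,\qquad\mathsf w=v\,\mathsf e,\qquad\mathsf G=(v'+v+2iUv)\,\mathsf e .
\]
These functions solve the first two equations in \eqref{eq:ode} with the force $\mathsf G(t)$. Moreover,
\[
p(t):=-2\re(\bar{\mathsf x}\,\mathsf G')=2\delta^2Z\,(2U^2v-v''-v')\ge-C\delta^2,
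\]
with $C$ independent of $U$. Solve
\[
\Theta'=\tfrac12\Big(-\alpha\gamma\Theta+\sqrt{\alpha^2\gamma^2\Theta^2+4\alpha p}\Big),\qquad\Theta(1)=-1,
\]
backward in time. For small $\delta$ and $\Theta\le-1$, the radicand is positive and $\Theta'\ge\alpha\gamma/2$. The right side grows at most linearly in $\Theta$. So $\Theta$ is a $C^2$ diffeomorphism of $[0,1]$ onto an interval $[\theta_0,-1]$.

Define $\mathsf g(\Theta(t))=\mathsf G(t)$, and extend $\mathsf g$ by zero. Since $\Theta'^2+\alpha\gamma\Theta\Theta'=\alpha p$ and $\partial_\theta\mathsf g=\mathsf G'/\Theta'$, the third equation in \eqref{eq:ode} holds with $\theta=\Theta$. Finally, $|\mathsf G|\le C\delta U$ and $\big|\frac{d}{dt}|\mathsf G|^2\big|\le C\delta^2U^2$. By \eqref{eq:Jmode}, $|\mathsf w^*|\le C\delta$ and $J'(\Theta)\le C\delta^2/(\alpha\gamma)-\gamma<0$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:warm}]
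Fix a small $\delta$ and put $\xi=2\delta\cos(x_1+\pi/4)$, which belongs to $\mathcal G$ by Lemma \ref{L:G}. Then take $\Lambda$ large with $\kappa=\Lambda^{23}\in2\pi\Z$. Let $\varrho$ be a smooth nondecreasing function with $\varrho=0$ on $(-\infty,-1]$, $\varrho=1$ on $[-1+\Lambda^{-45},\infty)$ and $\varrho'\le2\Lambda^{45}$. With $\mathsf g$ and $\theta_0$ from Lemma \ref{L:starter}, define
\[
g(x,\theta)=2\re\big(\mathsf g(\theta)e^{ix_1}\big)+\varrho(\theta)g_\Lambda(x,\theta).
\]
This force satisfies Assumption \ref{A:f}, and its two terms have disjoint supports in $\theta$. It vanishes at $\theta_0$, which gives (ii).

For $\theta\le1$ we have $a(\kappa\theta/U)=0$. So $g$ contains only the modes $(\pm1,0)$ there, and \eqref{eq:ode} and \eqref{eq:Jmode} apply to its coefficient. Together with Lemmas \ref{L:frozen} and \ref{L:starter}, this gives $\norm{\nabla u^*}_{L^\infty}\le C(\delta+\Lambda^{-24})\le\varepsilon$ for all $\theta$.

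On $(-\infty,-1]$ we have $J'<0$ by Lemma \ref{L:starter}. On $[-1,-1+\Lambda^{-45}]$ the first term of $J$ is $\varrho^2\Lambda^{36}/(4(1+U^2))$. Its derivative is at most $\Lambda^{-3}$, so $J'<0$ there too. To the right of this interval, $J''\ge\gamma/2$ by Lemma \ref{L:frozen}. This proves (i).

Now start the algorithm at $(\bar u,0,\theta_0)$. At time $1$ we have $(\mathsf w,\mathsf x,\theta)=(0,\delta e^{i\pi/4},-1)$ and $\theta'>0$. For $1\le t\le1+\Lambda^{-44}$, and as long as $\theta\in[-1,-1+2\Lambda^{-45}]$, equation \eqref{eq:ode} gives
\[
|\mathsf w|\le\Lambda^{-26},\qquad\mathsf x=\delta e^{i\pi/4}+O(\Lambda^{-2}),\qquad e^{i\kappa\theta}=1+O(\Lambda^{-22}).
\]
Hence $\psi=\kappa\theta-\arg\mathsf x$ lies in $(-\pi/3,-\pi/6)$ modulo $2\pi$. Since $(g,\chi)=-\Lambda^{18}\varrho|\mathsf x|\cos\psi$,
\[
\theta'=\alpha\Big(\Lambda^{18}|\mathsf x|\big(\varrho'\cos\psi-\kappa\varrho\sin\psi\big)-\gamma\theta\Big)\ge\frac{\alpha\gamma}2 .
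\]
So $\theta$ reaches $-1+2\Lambda^{-45}$ at a time $t_1\le1+C\Lambda^{-45}<1+\Lambda^{-44}$. With $r$ from Theorem \ref{T:generic}, at time $t_1$ we have
\[
\norm\omega_3<r,\qquad\norm{\chi-\xi}_1<r,\qquad-1+\Lambda^{-45}<\theta<1,\qquad\kappa\theta-\arg\chi_{1,0}\in\Big(-\frac\pi3,-\frac\pi6\Big)+2\pi\Z .
\]
These conditions are open. By Lemma \ref{L:wp}, they hold at time $t_1$ for all nearby initial data.

Apply Theorem \ref{T:generic} from time $t_1$, with the force $g_\Lambda$, $\lambda=1$ and the learning rate $\alpha(t_1+\cdot)$. Condition \eqref{eq:alphacond} holds for large $\Lambda$ by Assumption \ref{A:alpha}. By the last assertion of Lemma \ref{L:lock}, the resulting solution has $\theta(t)\ge\theta(t_1)$ for all $t\ge t_1$. It therefore stays in the region where $g=g_\Lambda$, and by uniqueness it is the solution for the force $g$. This proves (iii).
\end{proof}

\section{Convergence with a normalized design update}\label{S:normalized}

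In both examples $\theta'$ does not tend to zero, even when $\alpha$ does. We close by showing that, in the energy-stable regime, control of $\theta'$ is all that is missing. The argument adapts the error decomposition of \cite{SS}. Denote the gradient estimate by $D(t)=(\nabla_\theta f(\theta),\hat u)+\gamma\theta$.

\begin{theorem}\label{T:normalized}
Let Assumptions \ref{A:f} and \ref{A:stable} hold. Let $\alpha$ be positive, continuous and bounded, with $\int_0^\infty\alpha\,dt=\infty$ and $\int_0^\infty\alpha^2dt<\infty$. Take any initial data in $(\bar u+H^4)\times H^0\times\R^d$. Then $\nabla J(\theta(t))\to0$ if the last equation of \eqref{eq:alg} is replaced by either of the following:
\begin{itemize}
\item[(i)] $\theta'=-\alpha D/(1+|D|)$;
\item[(ii)] $\theta'=-c\,\alpha D$, where $c\in(0,1]$ is small enough, depending on the problem, $\alpha$ and the initial data.
\end{itemize}
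\end{theorem}

\begin{proof}
The proof of Lemma \ref{L:wp} applies to both systems. By \eqref{eq:coercive}, the operators $\mathcal L_{u^*}$ and $\mathcal L^\dagger_{u^*}$ have inverses $H^{-1}\to H^1$ of norm at most $2$. The steady energy estimate and the implicit function theorem show that $u^*-\bar u$, $\hat u^*$ and their first derivatives in $\theta$ are bounded in $H^1$. Hence $\nabla J-\gamma\theta$ and $\nabla^2J$ are bounded.

Put $v=u-u^*(\theta)$ and $\Psi=\hat u-\hat u^*(\theta)$. Then
\begin{align*}
\tfrac12\tfrac d{dt}\norm v_0^2+(\mathcal L_{u^*}v,v)&=-(\nabla_\theta u^*\cdot\theta',v),\\
\tfrac12\tfrac d{dt}\norm\Psi_0^2+(\mathcal L_{u^*}\Psi,\Psi)&=(v-\nabla_\theta\hat u^*\cdot\theta',\Psi)-(\Psi,\Psi\cdot\nabla v)-(\hat u^*,\,v\cdot\nabla\Psi+\Psi\cdot\nabla v).
\end{align*}
Using \eqref{eq:coercive}, the inequality $\norm\Psi_{L^4}^2\le C\norm\Psi_0\norm\Psi_1$ and Young's inequality, we get
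\[
\tfrac d{dt}\norm v_0^2+\tfrac12\norm v_1^2\le C|\theta'|^2,\qquad
\tfrac d{dt}\norm\Psi_0^2+\tfrac12\norm\Psi_1^2\le C\norm v_1^2(1+\norm\Psi_0^2)+C|\theta'|^2 .
\]
In both cases $\theta'=-\tilde\alpha D$ with $0<\tilde\alpha\le\alpha$. Since $|D-\nabla J|\le C\norm\Psi_0$,
\[
\tfrac d{dt}J(\theta)\le-\tfrac12\tilde\alpha|\nabla J|^2+C\alpha\norm\Psi_0^2 .
\]

Suppose that $\int_0^t|\theta'|^2\le I$. The first of these three inequalities bounds $\int_0^t\norm v_1^2$. The second then bounds $\sup\norm\Psi_0$ and $\int_0^t\norm\Psi_0^2$. The third bounds $J$, and hence $\theta$. Thus
\[
\sup_{[0,t]}|D|+\int_0^t\tilde\alpha|\nabla J|^2\le C_I,
\]
where $C_I$ is independent of $t$ and $c$.

In case (i) we can take $I=\int_0^\infty\alpha^2$ for all $t$. In case (ii), choose $c$ with $c^2C_1^2\int_0^\infty\alpha^2<1$. A continuity argument then shows that we can take $I=1$ for all $t$. In both cases $\tilde\alpha/\alpha$ is bounded below, so $\int_0^\infty\alpha|\nabla J|^2dt<\infty$. Also $|\frac d{dt}\nabla J(\theta)|\le C\alpha$. As a function of the time variable $\int_0^t\alpha$, which ranges over $[0,\infty)$, the gradient is Lipschitz and square integrable. It therefore tends to zero.
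\end{proof}

\end{document}
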